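\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Exact posterior convergence of $\alpha$-stable sheets]{Exact asymptotics for the posterior convergence of $\alpha$-stable sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chada, Lasanen and Roininen proved that, when a symmetric $\alpha$-stable sheet prior on $[0,1]^d$ is replaced by its random walk approximation with mesh $1/N$, the posteriors converge weakly on $L^p$. We determine the size of the error without adding any hypothesis. The least $L^p$-error that a coupling of the two posteriors can attain has order $N^{-1/\max(p,\alpha)}$, with an extra factor $(\log N)^{1/\alpha}$ when $p=\alpha$. For $p>\alpha$ we find its limit law, which is explicit in the jumps of a posterior sample. For $p=\alpha$ the limit is an explicit constant that does not depend on the data. If $p>1$ or $\alpha\ge1$, the same results hold for linear observations with arbitrary noise, including vanishing noise and exact data. Finally, we prove posterior convergence, with its sharp order, in every Sobolev space $H^s_p$, $s>0$, that carries the prior.
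\end{abstract}

\maketitle
\tableofcontents
\noindent\textbf{AMS subject classifications:} 60G52, 60G60, 60B10, 62F15.

\section{Introduction}

In a Bayesian inverse problem the unknown is often a function, while computations are done on a grid. One then needs to know how far the computed posterior is from the posterior of the continuum model. For edge-preserving priors even convergence is delicate, as Lassas and Siltanen \cite{LS} showed for the total variation prior. Stable sheets are a class of edge-preserving priors for which convergence does hold. This paper finds the rate of that convergence and, in most cases, the exact leading term.

\subsection{Related work}

Markkanen et al.\ \cite{MRHL} introduced Cauchy difference priors for edge-preserving inversion, and Sullivan \cite{Sul} developed a well-posedness theory for stable priors. Our starting point is the work of Chada, Lasanen and Roininen \cite{CLR}. They approximate the symmetric $\alpha$-stable sheet $U$ on $[0,1]^d$ by $U^N(x)=U(\lceil Nx\rceil/N)$. Their Theorem 4.2 states that the posteriors $\mu^y_N$ converge weakly to $\mu^y$ on $L^p$, provided that the negative loglikelihood is non-negative, continuous and bounded on bounded sets. It gives no rate. They also show that $U\in H^s_p$ for $p\ge2$ and $s<1/p$, but treat the grid approximation only in $L^p$. Soto \cite{Soto} later proved posterior convergence in Sobolev spaces with $p<\alpha$ for stable neural network priors, also without a rate.

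General stability results bound a distance between posteriors by a distance between priors; see Sprungk \cite{Spr} and Garbuno-Inigo et al.\ \cite{GHHH}, and Cvetkovi\'c and Lie \cite{CL} for lower bounds as well. For transport distances these results need a Lipschitz type condition on the likelihood, and they do not identify the leading term of the error.

For the prior alone, several error estimates are known. Dombry \cite{Dom} and Karcher et al.\ \cite{KSS} bound the error of individual discretized stable integrals. Coutin et al.\ \cite{CDH} obtain upper bounds in fractional Sobolev norms for $d=1$ and $p<\alpha$. The result closest to ours is due to Jacod, Jakubowski and M\'emin \cite{JJM}, who prove limit theorems for $N\int|X_t-X_{\lfloor Nt\rfloor/N}|^pdt$ when $X$ is a discontinuous semimartingale. The form of our limit for $p>\alpha$, a sum over jumps with independent uniform weights, goes back to that line of work. The rate $(\log N/N)^{1/\alpha}$ occurs in Jacod's analysis of the Euler scheme \cite{Jac}. These theorems concern one prescribed coupling of one-parameter processes, so they bound the distance between the distributions only from above. Critical smoothness exponents of L\'evy noises are studied in \cite{AF,Hum}.

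\subsection{Our contribution}

Let $\Pi(\mu^y,\mu^y_N;\delta)$ be the infimum of $P(\|X-X'\|_{L^p}>\delta)$ over all couplings $X\sim\mu^y$, $X'\sim\mu^y_N$. Theorem 4.2 of \cite{CLR} is equivalent to the statement that $\Pi(\mu^y,\mu^y_N;\delta)\to0$ for each fixed $\delta>0$. We improve it as follows.

\begin{itemize}
\item[(i)] Under slightly weaker hypotheses, and for all $d$, $\alpha$ and $p$, we find the scale of $\delta$ at which $\Pi$ passes from $1$ to $0$ (Theorem \ref{thm:main}). For $p>\alpha$,
\[
\Pi(\mu^y,\mu^y_N;tN^{-1/p})\longrightarrow
P\Big(\sum_k|b_k|^p\sum_{i=1}^d\theta_{k,i}\prod_{j\ne i}(1-V_{k,j})>t^p\Big),
\]
where $b_k$ and $V_k$ are the sizes and positions of the jumps of a posterior sample, and the $\theta_{k,i}$ are independent and uniform on $[0,\frac12]$. For $p=\alpha$ there is a sharp threshold that does not depend on the likelihood. For the Cauchy sheet in $L^1$ it lies at
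\[
\delta=\frac{d}{2^d\pi}\,\frac{\log N}{N}.
\]
For $p<\alpha$ the transition takes place between two constant multiples of $N^{-1/\alpha}$. In that range we do not identify an exact constant.

\item[(ii)] If $p>1$ or $\alpha\ge1$, we prove the same limits for finitely many linear observations with any additive noise. The likelihood may be discontinuous or may not exist, and the noise level may tend to zero with $N$ at any speed.

\item[(iii)] For $1<p<\infty$ and $0<s<1/\max(p,\alpha)$ the posteriors converge on $H^s_p$, and the sharp order of the error is $N^s$ times that in $L^p$. The range of $s$ cannot be enlarged (Theorem \ref{thm:sob}).
\end{itemize}

The main step is a lower bound, valid for every coupling, that is exact to leading order. For $p>1$ it does not suffice to use that $\mu^y_N$ is carried by step functions, since the best step approximation of a jump splits it between two neighbouring gridpoints. We show that samples of $\mu_N^y$ cannot do this: on a box many cells wide they have only one significant jump. It is then asymptotically optimal to move each jump to its nearest gridpoint. The usual coupling $(U,U^N)$ moves each coordinate twice as far on average.

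\subsubsection{Outline}
Section \ref{sec:back} fixes notation and gives a lemma on couplings. Section \ref{sec:sheets} contains the estimates for the sheet and its discretization. In Section \ref{sec:post} we derive the posterior results from them, and Section \ref{sec:concl} lists what remains open.

\section{Background material}\label{sec:back}

\subsection{Notation and preliminaries}

We fix $d\ge1$, $0<\alpha<2$ and $1\le p<\infty$. We write $T=[0,1]^d$ and $h=1/N$, and $N$ is always assumed large. The $L^p$-norm is $\|\cdot\|_p$, and $|B|$ is the Lebesgue measure of a set $B$. The symbol $\lesssim$ hides a constant that is independent of $N$ and of the running indices. For $0<\delta\le1$ put
\[
\eps(\delta)=\begin{cases}\delta^{1/p},&p>\alpha,\\ (\delta\log(e/\delta))^{1/\alpha},&p=\alpha,\\ \delta^{1/\alpha},&p<\alpha,\end{cases}
\qquad \eps(0)=0,\qquad \eps_N=\eps(1/N).
\]
The function $\eps$ is increasing, $\delta\le\eps(\delta)^p$, and $\delta\lesssim\delta'$ implies $\eps(\delta)\lesssim\eps(\delta')$.

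We work on a Polish probability space $(\Omega,P)$. The notation $Y_N=O_P(t_N)$ means that $Y_N/t_N$ is tight, and $Y_N=o_P(t_N)$ that it tends to zero in probability. By the conditional Markov inequality, such a bound for a conditional moment implies the corresponding bound for the variable. If $w\ge0$ and $\E w=1$, then $wP$ is the probability measure with density $w$.

\begin{defn}
For distributions $\nu,\nu'$ on a separable Banach space $F$, $\delta>0$ and $0<r\le1$, let
\begin{align*}
\Pi_F(\nu,\nu';\delta)&=\inf P(\|X-X'\|_F>\delta),\\
\mathcal W_r(\nu,\nu')&=\inf\E\min(1,\|X-X'\|_F^r),
\end{align*}
with infima over all couplings $X\sim\nu$, $X'\sim\nu'$. Unless stated otherwise, $F=L^p(T)$ and the subscript is dropped.
\end{defn}

By Strassen's theorem \cite[Section 11.6]{Dud}, the Prokhorov distance between $\nu$ and $\nu'$ is $\inf\{\delta:\Pi_F(\nu,\nu';\delta)\le\delta\}$. Hence $\nu_N\to\nu$ weakly if and only if $\Pi_F(\nu,\nu_N;\delta)\to0$ for every $\delta>0$. The bounded Wasserstein distance $\mathcal W_r$ also metrizes weak convergence.

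\subsection{Bayesian inverse problems}

Let $\mu$ be a prior on $F$, and let $\Phi(\cdot,y)$ be the negative loglikelihood of the data $y$. The posterior is
\begin{equation}\label{eq:bayes}
\mu^y(du)=Z^{-1}e^{-\Phi(u,y)}\mu(du),\qquad Z=\int e^{-\Phi(u,y)}\mu(du).
\end{equation}
An approximate prior $\mu_N$ gives $\mu^y_N$ and $Z_N$ in the same way. We use the following condition, which holds under the hypotheses of \cite[Theorem 4.2]{CLR}.

\medskip
\noindent\textbf{PC.} The function $\Phi(\cdot,y):F\to[0,\infty]$ is Borel, $e^{-\Phi(\cdot,y)}$ is continuous at $\mu$-almost every point, and $Z>0$.
\medskip

The next lemma turns estimates for samples into estimates for reweighted distributions.

\begin{lem}\label{lem:couple}
Let $\nu$ be the law of $X:\Omega\to F$ under $wP$, and $\nu'$ the law of $X':\Omega\to F$ under $w'P$.
\begin{itemize}
\item[(i)] We have
\begin{align*}
\Pi_F(\nu,\nu';\delta)&\le\E|w-w'|+(wP)(\|X-X'\|_F>\delta),\\
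\mathcal W_r(\nu,\nu')&\le\E|w-w'|+\E\big[w\|X-X'\|_F^r\big].
\end{align*}
\item[(ii)] Suppose that real random variables $S,S'$ satisfy $\|X(\omega)-X'(\omega')\|_F\ge S(\omega)-S'(\omega')$ for all $\omega,\omega'$ in a set of probability one. Then, for $\delta'\ge0$,
\[
\Pi_F(\nu,\nu';\delta)\ge(wP)(S>\delta+\delta')-(w'P)(S'>\delta').
\]
\end{itemize}
\end{lem}

\begin{proof}
For (i), couple $wP$ and $w'P$ by placing the measure $\min(w,w')P$ on the diagonal of $\Omega^2$. The remaining mass is at most $\E|w-w'|$.

For (ii), draw $(u,u')$ from any coupling of $\nu$ and $\nu'$. Then draw $\omega$ from the regular conditional distribution of $wP$ given $X=u$, and $\omega'$ from that of $w'P$ given $X'=u'$. We get $\omega\sim wP$, $\omega'\sim w'P$ and $\|u-u'\|_F\ge S(\omega)-S'(\omega')$ almost surely, which gives the bound.
\end{proof}

\section{$\alpha$-stable sheets and their discretization}\label{sec:sheets}

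We use the LePage series with Gaussian multipliers, a device familiar from \cite{MP}. Let $\Gamma=(\Gamma_k)$ be the arrival times of a unit rate Poisson process, $V=(V_k)$ independent uniform points of $T$, and $(g_k)$ independent standard normal variables. The three sequences are independent. Put
\[
C_\alpha=\Big(\int_0^\infty x^{-\alpha}\sin x\,dx\Big)^{-1},\qquad
\sigma_k=\Big(\frac{C_\alpha}{\Gamma_k\,\E|g_1|^\alpha}\Big)^{1/\alpha},\qquad a_k=\sigma_kg_k .
\]
Since $\Gamma_k/k\to1$, both $A=\sup_kk^{1/\alpha}\sigma_k$ and $\bar\sigma=(\sum_k\sigma_k^2)^{1/2}$ are almost surely finite. For a bounded Borel function $\varphi$ on $T$, the series $M(\varphi)=\sum_ka_k\varphi(V_k)$ converges almost surely, and
\begin{equation}\label{eq:cf}
\E e^{iM(\varphi)}=\exp\Big(-\int_T|\varphi(v)|^\alpha dv\Big)
\end{equation}
by \cite[Theorem 1.4.2]{ST}. Thus $M$ is a symmetric $\alpha$-stable random measure with Lebesgue control measure. Let $f_v$ be the indicator function of $\{x\in T:x_i\ge v_i\text{ for all }i\}$. The sheet and the approximation studied in \cite{CLR} are
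\[
U=\sum_ka_kf_{V_k},\qquad U^N=U(h\lceil\cdot/h\rceil)=\sum_ka_kf_{h\lfloor V_k/h\rfloor}\quad\text{a.e.}
\]
Their distributions are the priors $\mu$ and $\mu_N$.

Two elementary facts will be used repeatedly. First, if the functions $\varphi_k$ are determined by $(\Gamma,V)$, uniformly bounded and supported in a fixed bounded set, then
\begin{equation}\label{eq:gauss}
\E\Big[\Big\|\sum_ka_k\varphi_k\Big\|_p^p\,\Big|\,\Gamma,V\Big]=\E|g_1|^p\int\Big(\sum_k\sigma_k^2\varphi_k(x)^2\Big)^{p/2}dx .
\end{equation}
This identity for finite sums, together with the It\^o--Nisio theorem \cite{IN}, also shows that all such series converge almost surely in $L^p$. Second, thinning of the Poisson process gives, for Borel $B\subset T$ with $|B|>0$,
\begin{equation}\label{eq:thin}
(\sigma_k)_{k:V_k\in B}\ \text{ has the law of }\ |B|^{1/\alpha}(\sigma_k)_{k\ge1}.
\end{equation}

\subsection{Sample path estimates}

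We start with an upper and a lower estimate that hold for all $p$ and $\alpha$.

\begin{lem}\label{lem:moment}
We have $\E A^r<\infty$ for $0<r<\alpha$. Let $\varphi:\R^d\times T\to[-1,1]$ be Borel with bounded support, and put $\delta(x)=|\{v:\varphi(x,v)\ne0\}|$. Then
\[
\E\Big[\Big\|\sum_ka_k\varphi(\cdot,V_k)\Big\|_p^p\,\Big|\,\Gamma\Big]\lesssim A^p\int\eps(\delta(x))^pdx,
\]
with a constant depending only on $\alpha$ and $p$.
\end{lem}

\begin{proof}
Summing $P(\Gamma_k<k/t)\le(k/t)^k/k!\le(e/t)^k$ over $k$ gives $P(\sup_kk/\Gamma_k>t)\lesssim1/t$. This proves the first claim.

By \eqref{eq:gauss}, it remains to show that $I=\E(\sum_kk^{-2/\alpha}\xi_k)^{p/2}\lesssim\eps(\delta)^p$ for Bernoulli variables $\xi_k$ of mean $\delta>0$. If $p>\alpha$, put $q=\min(p,2)$. The sum is bounded by a constant, so $I\lesssim\E\sum_kk^{-q/\alpha}\xi_k\lesssim\delta$. If $p\le\alpha$, subadditivity and Jensen's inequality give
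\[
I\le\delta\sum_{k\le1/\delta}k^{-p/\alpha}+\Big(\delta\sum_{k>1/\delta}k^{-2/\alpha}\Big)^{p/2}\lesssim\eps(\delta)^p.\qedhere
\]
\end{proof}

Let $\chi_j$ equal $1$ on the left half of $[(j-1)h,jh)$, $-1$ on its right half and $0$ elsewhere. The seminorm
\[
J_N(u)=\Big(h^{1-p}\sum_{j=1}^N\Big|\int_Tu(x)\chi_j(x_1)dx\Big|^p\Big)^{1/p}
\]
vanishes on functions that are constant on the grid cells. Write $\Delta_zu=u(\cdot+z)-u$, and let $e_1,\dots,e_d$ be the coordinate vectors. For any extension $\tilde u$ of $u$ to $\R^d$, H\"older's inequality gives
\begin{equation}\label{eq:J}
J_N(u)\le\|u\|_p,\qquad J_N(u)\le\|\Delta_{he_1/2}\tilde u\|_p .
\end{equation}

\begin{lem}\label{lem:haar}
We have $\lim_{t\downarrow0}\limsup_NP(J_N(U)\le t\eps_N)=0$. If $p<\alpha$, then $J_N(U)/\eps_N$ converges in probability to a constant $c_0=c_0(\alpha,p,d)>0$.
\end{lem}

\begin{proof}
The kernels $v\mapsto\int_Tf_v(x)\chi_j(x_1)dx=\prod_{i\ge2}(1-v_i)\int_{v_1}^1\chi_j$ are disjointly supported translates of each other. They have $L^\alpha$-quasinorm $ch^{1+1/\alpha}$ with $c=c(\alpha,d)>0$. By \eqref{eq:cf}, $J_N(U)$ has the law of
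\[
ch^{1/p+1/\alpha}\Big(\sum_{j\le N}|\zeta_j|^p\Big)^{1/p},
\]
where the $\zeta_j$ are independent standard symmetric $\alpha$-stable variables. Recall that $P(|\zeta_1|>t)\sim C_\alpha t^{-\alpha}$. For $p<\alpha$ we apply the law of large numbers. For $p=\alpha$ we use that $\sum_{j\le N}|\zeta_j|^\alpha/(N\log N)\to C_\alpha$ in probability \cite[Section VII.7]{Fel}. For $p>\alpha$ we use that $N^{-1/\alpha}\max_{j\le N}|\zeta_j|$ converges in law to a strictly positive variable.
\end{proof}

\subsection{Approximations of the prior}

Let $G_N=\{0,h,\dots,1-h\}^d$. If a map $R_N:T\to G_N$ sends Lebesgue measure to the uniform distribution, then $\sum_ka_kf_{R_NV_k}$ has law $\mu_N$. We make the following choice.
\begin{itemize}
\item If $p<\alpha$, let $R_Nv=h\lfloor v/h\rfloor$ and $B_N=\emptyset$.
\item If $p\ge\alpha$, let $\hat v$ be the point of $h\Z^d$ nearest to $v$, and obtain $R_Nv$ from $\hat v$ by changing each coordinate equal to $1$ into $0$. Let $B_N=\{v:R_Nv\ne\hat v\}$.
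\end{itemize}
Null sets of $v$ are ignored. Since $|B_N|\le dh$, \eqref{eq:thin} gives
\begin{equation}\label{eq:beta}
\beta_N:=\Big(\sum_{k:V_k\in B_N}\sigma_k^2\Big)^{1/2}=o_P(\eps_N).
\end{equation}
Indeed, $\beta_N=0$ for $p<\alpha$, while $h^{1/\alpha}=o(\eps_N)$ for $p\ge\alpha$.

Conditioning on exact data changes the jump sizes, so we allow them to be perturbed.

\begin{defn}
A random sequence $b=(b_k)$, which may depend on $N$, is \emph{tame} if $b_k=a_k+\sigma_k^2\lambda_k$ with $\bar\lambda:=\sup_k|\lambda_k|=O_P(1)$. No independence is required of the $\lambda_k$. We put
\[
X[b]=\sum_kb_kf_{V_k},\qquad X^N[b]=\sum_kb_kf_{R_NV_k}.
\]
\end{defn}

In particular $X[a]=U$ and $X^N[a]\sim\mu_N$. If $f_v(x)\ne f_{R_Nv}(x)$, then $v\in B_N$ or $|v_i-x_i|\le h$ for some $i$. The same holds with $h\lfloor v/h\rfloor$ in place of $R_Nv$. Lemma \ref{lem:moment} therefore yields
\begin{equation}\label{eq:crude}
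\E\big[\|U-X^N[a]\|_p^p+\|U-U^N\|_p^p\,\big|\,\Gamma\big]\lesssim A^p\eps_N^p .
\end{equation}
For $p<\alpha$ the error is the sum of many small contributions, and we can remove the random factor.

\begin{prop}\label{prop:sub}
Let $p<\alpha$. There is $c_1=c_1(\alpha,p,d)<\infty$ such that, for tame $b$,
\[
J_N(X[b])=(c_0+o_P(1))\eps_N,\qquad\|X[b]-X^N[b]\|_p\le(c_1+o_P(1))\eps_N .
\]
\end{prop}

\begin{proof}
We have $J_N(f_v)\le\|f_v-f_{R_Nv}\|_p\le(dh)^{1/p}=o(\eps_N)$. Replacing $b$ by $a$ thus changes both quantities by at most $\bar\lambda\bar\sigma^2(dh)^{1/p}=o_P(\eps_N)$. The first claim now follows from Lemma \ref{lem:haar}.

For the second claim, let $x^{(i)}$ be $x$ with its first $i$ coordinates rounded up to the grid. Then $X^N[a]-X[a]=\sum_{i=1}^dU_i$, where $U_i(x)=U(x^{(i)})-U(x^{(i-1)})$. If $x$ lies in the slab $T_{ij}=\{x\in T:(j-1)h<x_i\le jh\}$, then $U_i(x)$ is the $M$-measure of a rectangle in $T_{ij}$. So it is stable with scale at most $h^{1/\alpha}$, and the variables $Y_{ij}=\int_{T_{ij}}|U_i|^p$, $j\le N$, are independent for each $i$. Choose $q\in(1,2)$ with $pq<\alpha$. Minkowski's inequality gives $(\E Y_{ij}^q)^{1/q}\lesssim h^{1+p/\alpha}$, and the von Bahr--Esseen inequality \cite{BE} gives
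\[
\E\Big|\sum_j(Y_{ij}-\E Y_{ij})\Big|^q\le2\sum_j\E|Y_{ij}-\E Y_{ij}|^q\lesssim h^{q-1}\eps_N^{pq}.
\]
As $\sum_j\E Y_{ij}\le\eps_N^p\E|\zeta_1|^p$, we may take $c_1=d(\E|\zeta_1|^p)^{1/p}$.
\end{proof}

\subsection{Optimality of nearest-point rounding}

In this subsection $p\ge\alpha$. Put
\[
m=\lceil(\log N)^{1/4}\rceil,\qquad H=m^2h,\qquad n=\lfloor1/H\rfloor .
\]
Divide $[0,1)$ into \emph{blocks}, which are left-closed, right-open intervals with endpoints in $h\Z$ and lengths between $H$ and $2H$. A \emph{box} is a product $Q=I_1\times\dots\times I_d$ of blocks. Its \emph{cross} is
\[
Q^+=\{v\in[0,1)^d:v_i\in I_i\text{ for some }i\},\qquad H\le|Q^+|\le2dH .
\]
If $v\notin Q^+$, then $f_v$ is constant on $Q$ and agrees there with $f_{\hat v}$. Since $Q^+$ is a union of grid cells, both $V_k$ and $R_NV_k$ lie in $Q^+$ with probability $|Q^+|$.

The next lemma says that only the first jump in each cross matters, for the sheet as well as for its discretization.

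\begin{lem}\label{lem:one}
Let $(W_k)$ be either $(V_k)$ or $(R_NV_k)$, and let $k(Q)$ be the least $k$ with $W_k\in Q^+$. For tame $b$ and Borel $\varphi_N:T\times T\to[-1,1]$, define
\[
Y(x)=\sum_{k>k(Q),\ W_k\in Q^+}b_k\varphi_N(x,V_k),\qquad x\in Q .
\]
Then $\|Y\|_p=o_P(\eps_N)$.
\end{lem}

\begin{proof}
Let $\tau_Q^2$ be the sum of $\sigma_k^2$ over the same indices, and put $\Psi_q=\sum_Q|Q|\tau_Q^q$. By \eqref{eq:gauss}, the part of $Y$ coming from $a_k$ has conditional $p$-th moment $\lesssim\Psi_p$. The part coming from $\sigma_k^2\lambda_k$ is bounded on $Q$ by $\bar\lambda\bar\sigma\tau_Q$. So it suffices to prove $\Psi_p=o_P(\eps_N^p)$.

By \eqref{eq:thin}, $\tau_Q$ has the law of $|Q^+|^{1/\alpha}\tau$, where $\tau^2=\sum_{k\ge2}\sigma_k^2$. Let $\alpha<q<\min(2,2\alpha)$. Then $\E\Gamma_k^{-q/\alpha}\lesssim k^{-q/\alpha}$ for $k\ge2$, so $\E\tau^q\le\sum_{k\ge2}\E\sigma_k^q<\infty$. If $p=\alpha$, it follows that $\E\Psi_p\lesssim H=o(h\log N)$. If $p>\alpha$, we choose such a $q$ with $q\le p$ and obtain
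\[
\Psi_p\le\bar\sigma^{p-q}\Psi_q=O_P(H^{q/\alpha})=o_P(h).\qedhere
\]
\end{proof}

Let $D_k=\{x\in T:f_{V_k}(x)\ne f_{\hat V_k}(x)\}$ and $\pi_i(v)=\prod_{j\ne i}(1-v_j)$. The set $D_k$ is contained in the union of the $d$ slabs $\{|x_i-V_{k,i}|\le h/2\}$. Outside their pairwise intersections, $x\in D_k$ exactly when, for some $i$, $x_i$ lies between $V_{k,i}$ and $\hat V_{k,i}$ and $x_j\ge V_{k,j}$ for all $j\ne i$. Hence, with a deterministic error bound,
\begin{equation}\label{eq:D}
|D_k|\le dh,\qquad|D_k|=h\sum_{i=1}^d\dist(NV_{k,i},\Z)\,\pi_i(V_k)+O(h^2).
\end{equation}
The leading term of the error will be
\[
S_N[b]=\Big(\sum_{k\le n}|b_k|^p|D_k|\Big)^{1/p}.
\]
A tame sequence satisfies $|b_k|\le\Lambda k^{-1/\alpha}(1+|g_k|)$ with $\Lambda=A(1+\sigma_1\bar\lambda)=O_P(1)$. Therefore, for non-negative functions $\xi_k$ of $V$,
\begin{equation}\label{eq:sum}
\E\Big[\Lambda^{-p}\sum_k|b_k|^p\xi_k\Big]\lesssim\sum_kk^{-p/\alpha}\E\xi_k .
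\end{equation}
In particular $S_N[b]=O_P(\eps_N)$.

In part (ii) below the two sample points are unrelated. This is what makes the bound apply to every coupling.

\begin{prop}\label{prop:key}
Let $p\ge\alpha$, and let $b,b'$ be tame.
\begin{itemize}
\item[(i)] $\|X[b]-X^N[b]\|_p\le S_N[b]+o_P(\eps_N)$.
\item[(ii)] There are random variables $r_N,r_N'=o_P(\eps_N)$ such that, for all $\omega,\omega'$ in a set of probability one,
\[
\|X[b](\omega)-X^N[b'](\omega')\|_p\ge S_N[b](\omega)-r_N(\omega)-r_N'(\omega').
\]
\end{itemize}
\end{prop}

\begin{proof}
Throughout the proof $k(Q)$ refers to the points $V_k$, and $E_k$ is the union of the boxes with $k(Q)=k$.

\emph{Step 1: proof of (i).} By \eqref{eq:gauss}, $\sum_ka_k(f_{\hat V_k}-f_{R_NV_k})$ has conditional $p$-th moment $\lesssim\beta_N^p$. Replacing $a$ by $b$ adds at most $\bar\lambda\beta_N^2$ to its norm. In view of \eqref{eq:beta}, it remains to estimate $\sum_kb_k(f_{V_k}-f_{\hat V_k})$. On a box $Q$, only the indices with $V_k\in Q^+$ contribute. By Lemma \ref{lem:one}, the norm of this series is at most
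\[
\Big(\sum_{k\ge1}|b_k|^p|D_k\cap E_k|\Big)^{1/p}+o_P(\eps_N).
\]
The terms with $k\le n$ sum to at most $S_N[b]^p$. If $k(Q)=k$, then $V_1,\dots,V_{k-1}$ avoid $Q^+$, so $\E|D_k\cap E_k|\le dh(1-H)^{k-1}$. Moreover $\sum_{k>n}k^{-p/\alpha}(1-H)^{k-1}$ tends to zero if $p>\alpha$, and is at most $1$ if $p=\alpha$. By \eqref{eq:sum}, the terms with $k>n$ sum to $o_P(\eps_N^p)$.

\emph{Step 2: a lower bound on one box.} Apply Lemma \ref{lem:one} to $X[b]$ with $W_k=V_k$, and to $X^N[b']$ with $W_k=R_NV_k$. We obtain remainders $Y,Y'$ of norm $o_P(\eps_N)$ with the following property. On each box $Q$,
\begin{align*}
u&:=(X[b]-Y)(\omega)=\text{const}+b_{k(Q)}f_{V_{k(Q)}},\\
u'&:=(X^N[b']-Y')(\omega')=\text{const}+\text{const}\cdot f_{v'}\quad\text{for some }v'\in G_N .
\end{align*}
Here and below $b_k$, $V_k$ and $k(Q)$ are evaluated at $\omega$.

Put $k=k(Q)$. Call $Q$ \emph{good} if there is an $i$ such that $V_{k,i}$ lies in $I_i$ at distance at least $mh$ from both endpoints, and $V_{k,j}<\inf I_j$ for all $j\ne i$. Let $Q$ be good, and write $t=V_{k,i}$ and $\theta h=\dist(t,h\Z)\in(0,h/2]$. Then $|D_k\cap Q|=\theta h\prod_{j\ne i}|I_j|$.

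Consider a segment that crosses $Q$ in the direction $e_i$. Along it, $u$ is a step function with a single jump, of size $b_k$, at $t$. The function $u'$ has at most one jump, and that jump lies in $h\Z$, hence outside $(t-\theta h,t+\theta h)$. So $u'$ is constant on at least one of the intervals $(t-\theta h,t+mh)$ and $(t-mh,t+\theta h)$. Consequently $u-u'$ is constant on an interval of length $\theta h$ and on an interval of length $mh$, and the two values differ by $|b_k|$. If $\rho$ is the $L^p$-norm of $u-u'$ on the segment, then
\[
|b_k|\le\rho\big((\theta h)^{-1/p}+(mh)^{-1/p}\big)\le\rho\,(\theta h)^{-1/p}(1+m^{-1/p}).
\]
Integrate the resulting bound for $\rho^p$ over the other coordinates, and sum over the good boxes. With $E_k'$ the union of the good boxes in $E_k$, we get
\begin{equation}\label{eq:good}
\|u-u'\|_p\ge(1+m^{-1/p})^{-1}\Big(\sum_{k\le n}|b_k|^p|D_k\cap E_k'|\Big)^{1/p}.
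\end{equation}

\emph{Step 3: the other boxes are negligible.} Let $x\in D_k\setminus E_k'$ lie in the box $Q$. As $x\in D_k$, we have $V_k\in Q^+$ and $V_{k,j}<\sup I_j$ for all $j$. Hence one of the following holds.
\begin{itemize}
\item Some $V_l$ with $l<k$ lies in $Q^+$. By independence, the set of such $x\in D_k$ has expected measure at most $dh\cdot2dHk$.
\item Some coordinate of $V_k$ is within $mh$ of an endpoint of a block. This has probability at most $2d/m$, and $|D_k|\le dh$.
\item We have $V_{k,j}\in I_j$ for two different $j$. Then $x$ is within $h/2$ of $V_k$ in one coordinate and within $2H$ in another. The set of such $x$ has measure $\lesssim hH$.
\end{itemize}
Thus $\E|D_k\setminus E_k'|\lesssim h(kH+1/m)$. The sum $\sum_{k\le n}k^{-p/\alpha}(kH+1/m)$ tends to zero for $p>\alpha$, by dominated convergence, because $kH\le1$. For $p=\alpha$ it is $O(1+m^{-1}\log N)$. By \eqref{eq:sum},
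\[
\sum_{k\le n}|b_k|^p|D_k\setminus E_k'|=o_P(\eps_N^p).
\]
Since $m\to\infty$ and $S_N[b]=O_P(\eps_N)$, the right side of \eqref{eq:good}, which depends only on $\omega$, equals $S_N[b]-o_P(\eps_N)$. Subtracting $\|Y(\omega)\|_p$ and $\|Y'(\omega')\|_p$ proves (ii).
\end{proof}

It remains to compute the limit of the leading term.

\begin{lem}\label{lem:limit}
Let $b$ be tame.
\begin{itemize}
\item[(i)] If $p=\alpha$, then $S_N[b]/\eps_N$ converges in probability to
\begin{equation}\label{eq:kappa}
\kappa=\big(d\,2^{-d-1}C_\alpha\big)^{1/\alpha}.
\end{equation}
\item[(ii)] Let $p>\alpha$, and suppose that $b_k\to b_k^\infty$ in probability for each $k$ as $N\to\infty$. Then, under any fixed probability measure $wP$, $S_N[b]/\eps_N$ converges in law to the finite variable
\begin{equation}\label{eq:Xi}
\Xi=\Big(\sum_{k\ge1}|b_k^\infty|^p\sum_{i=1}^d\theta_{k,i}\,\pi_i(V_k)\Big)^{1/p}.
\end{equation}
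Here the $\theta_{k,i}$ are uniform on $[0,\frac12]$, and independent of each other and of all other variables.
\end{itemize}
\end{lem}

\begin{proof}
(i) By Minkowski's inequality, $|S_N[b]-S_N[a]|\le\bar\lambda\bar\sigma^2(dh)^{1/\alpha}=o_P(\eps_N)$. Given $\Gamma$, the variable $S_N[a]^\alpha$ is a sum of independent terms. Its conditional variance is $\lesssim h^2\sum_k\Gamma_k^{-2}$, and its conditional mean is $C_\alpha\E|D_1|\sum_{k\le n}\Gamma_k^{-1}$. By \eqref{eq:D},
\[
\E|D_1|=h\cdot d\cdot\tfrac14\cdot2^{1-d}+O(h^2).
\]
Finally, $\sum_{k\le n}\Gamma_k^{-1}\sim\log n\sim\log N$ almost surely.

(ii) Fix $k_0$. For an integrable variable $Y$ and vectors $j_1,\dots,j_{k_0}\in\Z^d$, not all zero,
\[
\E\Big[Y\exp\Big(2\pi iN\sum_{k\le k_0}j_k\cdot V_k\Big)\Big]\to0,
\]
by the Riemann--Lebesgue lemma applied to $\E[Y|V_1,\dots,V_{k_0}]$. Take $Y$ to be $w$ times a bounded function of $(b_k^\infty,V_k)_{k\le k_0}$. It follows that, under $wP$ and jointly with these variables, the fractional parts of the $NV_{k,i}$, $k\le k_0$, converge in law to independent uniform variables. By \eqref{eq:D}, $h^{-1}\sum_{k\le k_0}|b_k|^p|D_k|$ converges in law to the corresponding partial sum of $\Xi^p$. The remaining terms are bounded by $d\sum_{k>k_0}|b_k|^p$. By \eqref{eq:sum}, this tends to zero in probability as $k_0\to\infty$, uniformly in $N$. Passing to the limit in finite sums gives the same property for $b^\infty$, and the claim follows.
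\end{proof}

\section{Posterior analysis}\label{sec:post}

\subsection{The setup of the Bayesian inverse problem}

We treat two observation models, both with $F=L^p(T)$.

\medskip
\noindent\textbf{Model D} (dominated). The posteriors $\mu^y$ and $\mu^y_N$ are given by \eqref{eq:bayes}, and Condition PC holds.

\medskip
\noindent\textbf{Model L} (linear). The observation is $LU+\eta$, where $L:L^p(T)\to\R^{m_0}$ is bounded, linear and surjective. The noise $\eta$ is independent of $U$ and has an arbitrary distribution, and $\eta=0$ is allowed. We assume that $p>1$ or $\alpha\ge1$.
\medskip

In Model L there may be no likelihood, so we have to specify the posterior for every $y$. Let $\ell(v)=Lf_v$. This function is continuous. The $f_v$ span a dense subspace of $L^p(T)$, so $\xi\cdot\ell$ is not identically zero for any $\xi\ne0$. Since the $V_k$ are almost surely dense, the matrix
\[
K=\sum_k\sigma_k^2\,\ell(V_k)\ell(V_k)^{\mathsf T}
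\]
is almost surely positive definite. Given $(\Gamma,V)$, the vector $LU=\sum_ka_k\ell(V_k)$ has the centred normal density $\mathfrak n_K$ with covariance $K$. By compactness of the unit sphere, $\int_T|\xi\cdot\ell|^\alpha\gtrsim|\xi|^\alpha$. Fourier inversion, Fubini's theorem and \eqref{eq:cf} show that $LU$ has the bounded, continuous and positive density
\begin{equation}\label{eq:rho}
\varrho(z)=\E\,\mathfrak n_K(z)=(2\pi)^{-m_0}\int\exp\Big(-i\xi\cdot z-\int_T|\xi\cdot\ell|^\alpha\Big)d\xi .
\end{equation}
By the standard formula for Gaussian conditioning, given $(\Gamma,V)$ the sequence
\begin{equation}\label{eq:bz}
b_k(z)=a_k+\sigma_k^2\,\ell(V_k)\cdot K^{-1}(z-LU)
\end{equation}
has the conditional law of $a$ given $LU=z$. By Bayes' rule for $(\Gamma,V)$, the law of $X[b(z)]$ under $\varrho(z)^{-1}\mathfrak n_K(z)P$ is a version of the law of $U$ given $LU=z$. It is weakly continuous in $z$, because $\mathfrak n_K(z)\le\mathfrak n_K(0)\in L^1(P)$. As $\varrho>0$, it is the only such version.

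To include the noise, take $z=y-\eta$ to be random and independent of $(\Gamma,V,(g_k))$. We define $\mu^y$ as the law of $X[b(z)]$ under $wP$, where
\begin{equation}\label{eq:w}
w=\mathfrak n_K(z)/\E\varrho(z).
\end{equation}
The change of variables $y=z+\eta$ shows that this is the conditional law of $U$ given $LU+\eta=y$. If $\eta$ has a density, it agrees with Bayes' formula for every $y$.

We define $K_N$, $\varrho_N$, $b'(z)$ and $\mu^y_N$ in the same way, with $\ell_N=\ell\circ R_N$ in place of $\ell$ and $X^N[\cdot]$ in place of $X[\cdot]$. This is possible for large $N$. Indeed, $\ell_N\to\ell$ boundedly almost everywhere, so $\int_T|\xi\cdot\ell_N|^\alpha\gtrsim|\xi|^\alpha$ for large $N$. Every point of $G_N$ occurs among the $R_NV_k$, so $K_N$ is then positive definite. Dominated convergence in \eqref{eq:rho} also shows that $\varrho_N\to\varrho$ uniformly.

In Model L we allow the data and the noise to change with the mesh. Let $y_N\to y$, and let $\eta_N\to\eta$ in law. We write $\nu_N$ and $\nu_N'$ for the posteriors with priors $\mu$ and $\mu_N$, both computed with data $y_N$ and noise $\eta_N$. In Model D we simply put $\nu_N=\mu^y$ and $\nu_N'=\mu^y_N$. The limiting posterior $\mu^y$ is the law of $X[b^\infty]$ under $P^y=wP$, where
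\begin{itemize}
\item in Model D, $b^\infty=a$ and $w=Z^{-1}e^{-\Phi(U,y)}$;
\item in Model L, $b^\infty=b(y-\eta)$ and $w$ is given by \eqref{eq:w}.
\end{itemize}
So, under $P^y$, the pairs $(b_k^\infty,V_k)$ are the sizes and positions of the jumps of a posterior sample.

\begin{lem}\label{lem:rep}
In both models there are tame sequences $b,b'$ and densities $w_N,w_N'$ such that
\begin{itemize}
\item[(a)] $\nu_N$ is the law of $X[b]$ under $w_NP$, and $\nu_N'$ is the law of $X^N[b']$ under $w_N'P$;
\item[(b)] $w_N\to w$ and $w_N'\to w$ in $L^1(P)$;
\item[(c)] $b_k\to b_k^\infty$ in probability for each $k$, and $\sum_k|b_k-b_k'|=o_P(\eps_N)$.
\end{itemize}
\end{lem}

\begin{proof}
In Model D take $b=b'=a$, $w_N=w$ and $w_N'=Z_N^{-1}e^{-\Phi(X^N[a],y)}$. By \eqref{eq:crude} and PC, $e^{-\Phi(X^N[a],y)}\to e^{-\Phi(U,y)}$ in probability, and hence in $L^1$. In particular $Z_N\to Z>0$, and (b) follows.

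In Model L, Skorokhod's representation theorem lets us assume that $z_N=y_N-\eta_N\to z=y-\eta$ almost surely, with all these variables independent of $(\Gamma,V,(g_k))$. Take
\[
b=b(z_N),\quad b'=b'(z_N),\quad w_N=\frac{\mathfrak n_K(z_N)}{\E\varrho(z_N)},\quad w_N'=\frac{\mathfrak n_{K_N}(z_N)}{\E\varrho_N(z_N)} .
\]
Then (a) holds by definition. Write $Lu=\int_T\psi u$, with $\psi\in L^{p'}(T;\R^{m_0})$ and $1/p+1/p'=1$. For $v\notin B_N$,
\[
|\ell(v)-\ell_N(v)|\le(dh)^{1/p}\sup_{|D|\le dh}\|\psi1_D\|_{p'}=o(\eps_N).
\]
For the last step, note that the supremum tends to zero if $p>1$, while $h=o(\eps_N)$ if $p=1\le\alpha$. Together with \eqref{eq:beta}, this gives
\[
\gamma_N:=\Big(\sum_k\sigma_k^2|\ell(V_k)-\ell_N(V_k)|^2\Big)^{1/2}=o_P(\eps_N).
\]
Given $(\Gamma,V)$, the vector $LU-LX^N[a]$ has second moment $\gamma_N^2$. Moreover,
\[
\|K-K_N\|\lesssim\sum_k\sigma_k^2|\ell(V_k)-\ell_N(V_k)|\le\bar\sigma\gamma_N .
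\]
Since $K$ is invertible, the vectors $K^{-1}(z_N-LU)$ and $K_N^{-1}(z_N-LX^N[a])$ are $O_P(1)$ and differ by $o_P(\eps_N)$. By \eqref{eq:bz}, $b$ and $b'$ are tame and (c) holds. Finally, $w_N$ and $w_N'$ converge to $w$ in probability. All three have mean one, so Scheff\'e's lemma gives (b).
\end{proof}

\subsection{$L^p$-convergence}

We can now prove the main result. Recall $\kappa$ and $\Xi$ from \eqref{eq:kappa} and \eqref{eq:Xi}.

\begin{thm}\label{thm:main}
Let $d\ge1$, $0<\alpha<2$ and $1\le p<\infty$. In Model D and in Model L, the continuum posterior $\nu_N$ and the discretized posterior $\nu_N'$ satisfy the following for $t>0$.
\begin{itemize}
\item[(i)] If $p>\alpha$, then $0<\Xi<\infty$ almost surely, and
\[
\lim_{N\to\infty}\Pi(\nu_N,\nu_N';t\eps_N)=P^y(\Xi>t).
\]
\item[(ii)] If $p=\alpha$, then $\Pi(\nu_N,\nu_N';t\eps_N)$ tends to $1$ for $t<\kappa$ and to $0$ for $t>\kappa$.
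\item[(iii)] If $p<\alpha$, then $\Pi(\nu_N,\nu_N';t\eps_N)$ tends to $1$ for $t<c_0$ and to $0$ for $t>c_1$. The constants $0<c_0\le c_1<\infty$ depend only on $\alpha$, $p$ and $d$.
\end{itemize}
\end{thm}

\begin{proof}
We use the representation in Lemma \ref{lem:rep}. By (b), a term that is $o_P(\eps_N)$ remains so under $w_NP$ and $w_N'P$, and convergence in law under $P^y$ carries over to $w_NP$. By (c),
\[
\|X[b]-X^N[b']\|_p\le\|X[b]-X^N[b]\|_p+o_P(\eps_N).
\]

Let $p\ge\alpha$, and set $\Xi=\kappa$ if $p=\alpha$. Lemma \ref{lem:couple}(i), Proposition \ref{prop:key}(i) and Lemma \ref{lem:limit} give
\[
\limsup_N\Pi(\nu_N,\nu_N';t\eps_N)\le P^y(\Xi\ge t).
\]
By Proposition \ref{prop:key}(ii), Lemma \ref{lem:couple}(ii) applies with $S=S_N[b]-r_N$, $S'=r_N'$ and $\delta'=t'\eps_N$. Letting first $N\to\infty$ and then $t'\downarrow0$, we get
\[
\liminf_N\Pi(\nu_N,\nu_N';t\eps_N)\ge P^y(\Xi>t).
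\]
This proves (ii). For (i), observe that $b_k^\infty/\sigma_k-g_k\to0$ as $k\to\infty$, so almost surely some $b_k^\infty$ is nonzero. The $\theta_{k,i}$ are independent and have densities. Hence $\Xi$ is positive and has no atoms, and the two bounds agree.

Let $p<\alpha$. The claim for $t>c_1$ follows from Lemma \ref{lem:couple}(i) and Proposition \ref{prop:sub}. Since $J_N(X^N[b'])=0$, \eqref{eq:J} gives $\|X[b](\omega)-X^N[b'](\omega')\|_p\ge J_N(X[b](\omega))$. The claim for $t<c_0$ follows from Lemma \ref{lem:couple}(ii) with $S'=0$ and Proposition \ref{prop:sub}.
\end{proof}

If the likelihood has a H\"older modulus, the theorem gives the leading term of a metric. The assumption below holds with $\gamma=1$ for Gaussian noise and a Lipschitz forward map.

\begin{cor}\label{cor:W}
In Model D, let $e^{-\Phi(\cdot,y)}$ be $\gamma$-H\"older continuous on $L^p(T)$, where $0<\gamma\le1$. Let $0<r\le\gamma$ and $r<\alpha$. Then
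\[
\eps_N^r\lesssim\mathcal W_r(\mu^y,\mu^y_N)\lesssim\eps_N^r .
\]
If moreover $r<\gamma$ and $p\ge\alpha$, then
\[
\lim_{N\to\infty}\frac{\mathcal W_r(\mu^y,\mu^y_N)}{\eps_N^r}=\begin{cases}\E[w\,\Xi^r],&p>\alpha,\\ \kappa^r,&p=\alpha.\end{cases}
\]
\end{cor}

\begin{proof}
Writing the expectation as an integral of tail probabilities, we find
\[
\mathcal W_r(\mu^y,\mu^y_N)\ge\eps_N^r\int_0^{1/\eps_N}rt^{r-1}\Pi(\mu^y,\mu^y_N;t\eps_N)\,dt .
\]
Fatou's lemma and Theorem \ref{thm:main} give all the lower bounds.

Put $\mathcal E_N=\|U-X^N[a]\|_p$, and let $r\le q\le\gamma$ with $q<\alpha$. By \eqref{eq:crude}, Jensen's inequality and Lemma \ref{lem:moment}, $\E\mathcal E_N^q\lesssim\eps_N^q$. A bounded $\gamma$-H\"older function is $q$-H\"older, so $\E|w-w_N'|\lesssim\eps_N^q$. By Lemma \ref{lem:couple}(i),
\[
\mathcal W_r(\mu^y,\mu^y_N)\le O(\eps_N^q)+\E[w\,\mathcal E_N^r].
\]
As $w$ is bounded, the choice $q=r$ proves the first claim. If $r<\gamma$, we can take $q>r$. Then the first term is $o(\eps_N^r)$, and $(\mathcal E_N/\eps_N)^r$ is uniformly integrable. Proposition \ref{prop:key} with $\omega'=\omega$ gives $\mathcal E_N=S_N[a]+o_P(\eps_N)$, and Lemma \ref{lem:limit} identifies the limit.
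\end{proof}

For example, $C_1=2/\pi$. For the Cauchy sheet in $L^1$, any Lipschitz likelihood satisfying PC, and any $r<1$, we therefore have
\[
\mathcal W_r(\mu^y,\mu^y_N)^{1/r}\sim\frac{d}{2^d\pi}\,\frac{\log N}{N}.
\]

\begin{remark}
There is no analogous result in total variation. For almost every $(x,x')$, the variable $U(x)-U(x')$ has a density. By Fubini's theorem, almost surely all level sets of $U$ are Lebesgue null. Since $U^N$ takes finitely many values, $\mu^y$ and $\mu^y_N$ are mutually singular in Model D. The same argument applies to the truncated LePage series. Hence the convergence in \cite[Theorem 4.3]{CLR} cannot hold in total variation as stated. The proof given there shows that the weights converge in $L^1(P)$, which yields weak convergence.
\end{remark}

\subsection{$H^s_p$-convergence}

Let $1<p<\infty$. We write $H^s_p(T)$ for the space of restrictions to $T$ of the Bessel potential space $H^s_p(\R^d)$, with the quotient norm. For $0<s<1$, the embeddings $B^s_{p,1}\subset H^s_p\subset B^s_{p,\infty}$ and the description of Besov norms by differences \cite[Sections 2.3.2, 2.5.6 and 2.5.12]{Tri} give, on $\R^d$,
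\begin{equation}\label{eq:besov}
\sup_{0<|z|\le1}\frac{\|\Delta_zu\|_p}{|z|^s}\lesssim\|u\|_{H^s_p}\lesssim\|u\|_p+\int_{|z|\le1}\frac{\|\Delta_zu\|_p}{|z|^{s+d}}\,dz .
\end{equation}

\begin{thm}\label{thm:sob}
Let $1<p<\infty$, $s_*=1/\max(p,\alpha)$ and $F=H^s_p(T)$.
\begin{itemize}
\item[(i)] If $0<s<s_*$, then $\mu$ and $\mu_N$ are Borel probability measures on $F$. If PC holds on $F$, then $\mu^y_N\to\mu^y$ weakly on $F$, and
\begin{align*}
\lim_{t\to\infty}\limsup_{N\to\infty}\Pi_F(\mu^y,\mu^y_N;tN^s\eps_N)&=0,\\
\lim_{t\downarrow0}\liminf_{N\to\infty}\Pi_F(\mu^y,\mu^y_N;tN^s\eps_N)&=1 .
\end{align*}
\item[(ii)] If $s\ge s_*$, then $\mu(F)=0$.
\end{itemize}
\end{thm}

\begin{proof}
The separable Banach space $F$ embeds continuously in $L^p(T)$. By the Lusin--Souslin theorem, its Borel sets are Borel in $L^p(T)$. So an $L^p$-valued random variable that lies in $F$ almost surely is an $F$-valued random variable.

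(i) Extend all functions by zero, and let $|z|\le h$. We apply Lemma \ref{lem:moment} to the kernels of $\Delta_zU$ and $\Delta_zU^N$. The set of $x$ for which exactly one of $x$ and $x+z$ lies in $T$ has measure $\lesssim|z|$, and there we use $\delta(x)\le1$. Suppose that both points lie in $T$. For $\Delta_zU$ we then have $\delta(x)\lesssim|z|$. For $\Delta_zU^N$ we have $\delta(x)\lesssim h$, and $\delta(x)=0$ unless the two points lie in different cells, which happens on a set of measure $\lesssim|z|/h$. Using $\delta\le\eps(\delta)^p$, we obtain
\[
\E\big[\|\Delta_z(U-U^N)\|_p\,\big|\,\Gamma\big]\lesssim A\big(\eps(|z|)+(|z|/h)^{1/p}\eps_N\big).
\]
For $|z|>h$ the left side is $\lesssim A\eps_N$, by \eqref{eq:crude}. Now \eqref{eq:besov} gives
\begin{align*}
\E\big[\|U-U^N\|_F\,\big|\,\Gamma\big]&\lesssim A\eps_N+A\int_0^h\frac{\eps(t)+(t/h)^{1/p}\eps_N}{t^{1+s}}\,dt+A\eps_N\int_h^1\frac{dt}{t^{1+s}}\\
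&\lesssim AN^s\eps_N,
\end{align*}
because $0<s<s_*\le1/p$. By \eqref{eq:besov}, indicators of rectangles belong to $F$. So $U^N\in F$, hence $U\in F$ almost surely, and $\|U-U^N\|_F=O_P(N^s\eps_N)=o_P(1)$.

By PC on $F$, the weights $w_N'=Z_N^{-1}e^{-\Phi(U^N,y)}$ converge in $L^1$ to $w=Z^{-1}e^{-\Phi(U,y)}$. Lemma \ref{lem:couple}(i) gives the first limit, and with it weak convergence. By \eqref{eq:J} and \eqref{eq:besov},
\[
\|U(\omega)-U^N(\omega')\|_F\gtrsim N^sJ_N\big(U(\omega)-U^N(\omega')\big)=N^sJ_N(U(\omega)).
\]
Lemmas \ref{lem:couple}(ii) and \ref{lem:haar} give the second limit.

(ii) It suffices to consider $s=s_*<1$. For $u\in H^s_p(\R^d)$ we have $\|\Delta_zu\|_p=o(|z|^s)$ as $z\to0$. This is clear for Schwartz functions, and it extends to all $u$ by density and \eqref{eq:besov}. By \eqref{eq:J}, $J_N(U)/\eps_N\to0$ on the event $\{U\in F\}$. So $\mu(F)\le\liminf_NP(J_N(U)\le t\eps_N)$ for every $t>0$, and Lemma \ref{lem:haar} shows that $\mu(F)=0$.
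\end{proof}

\section{Conclusions}\label{sec:concl}

The posterior convergence proved in \cite{CLR} takes place on the scale $\eps_N$, whatever the continuous likelihood. For $p>\alpha$ the error comes from the largest jumps, and its limit law depends on the data through the posterior law of those jumps. For $p=\alpha$ all scales of jumps contribute equally, and the data drop out of the leading term. These two exact results cover every $L^p$ when $\alpha\le1$, and $L^2$ for every $\alpha$. The following questions remain open.
\begin{itemize}
\item For $p<\alpha$ we have not shown that $c_0$ and $c_1$ can be replaced by a single threshold. The first jump in a cross no longer dominates in this range.
\item In $H^s_p$ we have found the order of the error but not its limit law.
\item In Model L we excluded the case $p=1>\alpha$. There the change in the jump sizes needed to fit the data can be of the same order as the rounding error.
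\end{itemize}

\end{document}
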